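# Lower bounds from almost every starting point for the method of ellipcenters with relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** RelaxME is a variant of the method of ellipcenters (ME) that takes a fixed fraction $\theta\in(0,1)$ of each ME step. In published experiments on convex quadratics it is far faster than ME, which suggests that its convergence bound could be much improved by discarding a null set of starting points. We show that it cannot. For every fixed $\theta$, every dimension $n\ge3$ and every large $\kappa$, there is an open set of matrices, containing one of condition number $\kappa$, on which the optimality gap has asymptotic factor $1-(16+o(1))/\kappa$ from Lebesgue-almost every starting point. This is the worst-case factor of ME, and we prove a matching upper bound for RelaxME. Such almost sure factors are in fact dense between $(1-\theta)^2$ and $1-(16+o(1))/\kappa$. An analogous lower bound holds for relaxed steepest descent in every dimension $n\ge2$. The results assume exact arithmetic, and the lower bounds use specially chosen spectra.

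## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x):=\tfrac12x^TAx-b^Tx,$$
where $A$ is symmetric positive definite with condition number $\kappa$. Let $x_*$ be its solution.

From an iterate $x_k$ with gradient $g_k$, ME moves to the center $\tilde x_{k+1}$ of the ellipse in which the plane $x_k+\operatorname{span}\{g_k,Ag_k\}$ cuts the level set through $x_k$. This center minimizes $f$ on the plane. Hence, as noted in [3], ME on quadratics is Forsythe's optimum 2-gradient method [6].

Behling, Guigues and Oviedo [2] propose two variants. After one ME step, RelaxME sets $x_{k+1}=(1-\theta)x_k+\theta\tilde x_{k+1}$, while MomME minimizes $f$ on the line through $x_{k-1}$ and $\tilde x_{k+1}$. With
$$\tau=\tau(\kappa):=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1},\qquad \tau^2=1-\frac{16}\kappa+O(\kappa^{-2}),$$
they prove that an iteration multiplies the optimality gap by at most $\tau^2$ for ME and MomME. For RelaxME their best factor is $(1-\theta)^2+\theta(2-\theta)\tau^2$.

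Their experiments look very different from these bounds. In their Experiment 1, with $n=1000$ and $\theta=0.9$, RelaxME needs about $184$, $874$ and $3902$ iterations for $\kappa=e^6,e^9,e^{12}$. This is growth like $\sqrt\kappa$, whereas ME needs about $330000$ iterations in the last case.

Similar gains are known for relaxed steepest descent [11]. They have been linked, largely through computation, to chaotic behavior of the normalized gradients [7, 10, 12]; see [4] for recent work. A single slow trajectory says little about this phenomenon, because it may be unstable. The relevant question is what happens from almost every starting point. For unrelaxed steepest descent, Akaike [1] and Yu [13] give lower bounds of this kind. We know of none with under-relaxation that rules out acceleration.

This paper makes three contributions. The first is that the factor of RelaxME in [2] can be lowered to $\tau^2$ whenever $\tau>1-\theta$, at the price of a multiplicative constant (Theorem 2.3). The second and main one is that this is the limit, even if a null set of starting points is discarded (Theorem 4.2). For fixed $\theta$ and $n\ge3$, the supremum of the almost sure factors at condition number $\kappa$ is $1-(16+o(1))/\kappa$, and it is exactly $\tau^2$ for an unbounded set of $\kappa$. The third consists of consequences: a bound at every iteration for random right-hand sides in high dimension, $3\times3$ problems on which relaxation turns a very fast method into a slow one, and a lower bound for relaxed steepest descent.

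The proof rests on a map of one real variable, which governs RelaxME on our matrices. For large $\kappa$ this map is close to an expanding one, except near the origin, where it has a symmetric pair of critical points. We tune one eigenvalue so that a critical point is periodic and spends most of its period near the slowest trajectory. The resulting cycle attracts almost everything. The idea of making a critical orbit linger near a repelling fixed point comes from Hofbauer and Keller's work on the logistic family [8].

The open sets of matrices obtained in this way are thin, and we do not bound the time needed to approach the cycle. The results therefore do not contradict the experiments, and they do not exclude acceleration for most matrices.

The paper is organized as follows. Section 2 reduces RelaxME to a scalar map and proves the upper bound. Section 3 constructs attracting cycles of that map. Section 4 proves the main theorem, and Section 5 draws the consequences.

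## Notation and terminology

We fix $\theta\in(0,1)$ and put $t=1-\theta$. Constants may depend on $\theta$. We write $\langle x,y\rangle_A=x^TAy$ and
$$e_k=x_k-x_*,\qquad g_k=Ae_k,\qquad \Delta_k=\|e_k\|_A^2=2\bigl(f(x_k)-f(x_*)\bigr).$$
The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, and $g^{(i)}$ is the $i$th coordinate of $g$ in an orthonormal eigenbasis. All methods run with tolerance zero.

We say that $A$ has *almost sure factor* $\eta(A)$ if, for Lebesgue-almost every $x_0$, RelaxME does not terminate and
$$\lim_{k\to\infty}\Delta_k^{1/k}=\eta(A).$$
This notion does not depend on $b$.

## 2 RelaxME

### 2.1 The algorithm in polynomial form

If $g_k$ is zero or an eigenvector, the method returns $x_*$. Otherwise $\tilde x_{k+1}-x_*=P_k(A)e_k$, where $P_k$ is the unique polynomial of degree at most two with $P_k(0)=1$ and
$$\sum_iP_k(\lambda_i)\bigl(g_k^{(i)}\bigr)^2=\sum_i\lambda_iP_k(\lambda_i)\bigl(g_k^{(i)}\bigr)^2=0.\tag{1}$$
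As an orthogonal polynomial, $P_k$ has two roots in $[\lambda_1,\lambda_n]$. In particular, its values on the spectrum are bounded independently of $k$. RelaxME reads
$$g_1=P_0(A)g_0,\qquad g_{k+1}=Q_k(A)g_k\quad(k\ge1),\qquad Q_k:=t+\theta P_k .$$
We have $Q_k(\lambda_1)\ge t$ and $Q_k(\lambda_n)\ge t$. So if $\lambda_1<\lambda_n$ and $g_1^{(1)}g_1^{(n)}\neq0$, the method never terminates.

### 2.2 Properties of RelaxME

In this subsection $n\ge3$ and the eigenvalues are simple. Let $J=\{1,n-1,n\}$. For $j\in J$ put
$$\ell_j=\prod_{i\in J\setminus\{j\}}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad z_j=\frac{g^{(j)}}{\sqrt{\lambda_j|\ell_j|}} .$$
By Lagrange interpolation,
$$\sum_{j\in J}\ell_jP(\lambda_j)=P(0)\qquad\text{whenever }\deg P\le2.\tag{2}$$
Both $\ell_1$ and $\ell_n$ are positive. Define
$$\gamma=-\ell_{n-1}=\frac{\lambda_1\lambda_n}{(\lambda_{n-1}-\lambda_1)(\lambda_n-\lambda_{n-1})},\qquad\sigma=\sigma(\gamma)=\frac1{1+2\gamma},$$
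so that $\ell_1+\ell_n=1+\gamma$. As $\lambda_{n-1}$ ranges over $(\lambda_1,\lambda_n)$, the number $\gamma$ ranges over $[\Gamma(\kappa),\infty)$, where
$$\Gamma(\kappa)=\frac{4\kappa}{(\kappa-1)^2},\qquad\sigma(\Gamma(\kappa))=\tau(\kappa).$$

The ME part of the next lemma is classical [6].

**Lemma 2.1.** *Suppose that the nonzero coordinates of $g$ are exactly those in $J$. Put $S=\sum_J|\ell_j|z_j^{-2}$ and $r=1/(S\Delta)$, where $\Delta=\sum_J|\ell_j|z_j^2=\|A^{-1}g\|_A^2$. Then:*

*(A) the ME polynomial satisfies $P(\lambda_j)=\operatorname{sgn}(\ell_j)/(Sz_j^2)$ for $j\in J$;*

*(B) ME started at $g$ multiplies $\Delta$ by $r$ at every step, and two steps map $g$ to $rg$;*

*(C) a relaxed step multiplies $\Delta$ by $t^2+(1-t^2)r$.*

*Proof.* By (2), the polynomial with the values in (A) equals $1$ at $0$. For this polynomial the sums in (1) are $S^{-1}\sum\ell_j\lambda_j$ and $S^{-1}\sum\ell_j\lambda_j^2$, and both vanish by (2). This proves (A).

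An ME step therefore maps $z_j$ to $\operatorname{sgn}(\ell_j)/(Sz_j)$, and $(S,\Delta)$ to $(S^2\Delta,1/S)$. This gives (B). After a relaxed step, $\Delta$ becomes $t^2\Delta+(2t\theta+\theta^2)/S$, which is (C). ∎

When $g^{(1)}g^{(n)}\ne0$, define the *state* $(u,\xi)\in\mathbb R\times\mathbb R^{n-2}$ of $g$ by
$$u=\frac{z_{n-1}}{z_1},\qquad w=\ln\Bigl|\frac{z_n}{z_1}\Bigr|,\qquad \xi=\Bigl(w,\frac{g^{(2)}}{g^{(1)}},\dots,\frac{g^{(n-2)}}{g^{(1)}}\Bigr).$$
A relaxed step acts on states by a real-analytic map $\mathcal T=(\mathcal T_1,\mathcal T_2)$, and $\Delta_{k+1}/\Delta_k$ is a continuous function of the state.

By Lemma 2.1 the line $\xi=0$ is invariant. On it, $\mathcal T(u,0)=(h(u),0)$ and $\Delta_{k+1}/\Delta_k=\varphi(u)$, where
$$h(u)=u\,\frac{t(1+\gamma)u^2+t\gamma-\theta}{(1+t\gamma)u^2+t\gamma},\qquad
\varphi(u)=t^2+\frac{(1-t^2)u^2}{\bigl((1+\gamma)u^2+\gamma\bigr)\bigl(1+\gamma+\gamma u^2\bigr)}.\tag{3}$$

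Assume $\gamma<\theta/2$, so that $\sigma>t$. If $z_1^2=z_n^2=\sigma+t$ and $z_{n-1}^2=\sigma-t$, then $S=\theta/(\sigma^2-t^2)$. The values of $Q$ at $\lambda_1,\lambda_{n-1},\lambda_n$ are then $\sigma,-\sigma,\sigma$. Hence
$$h(p)=-p,\qquad\varphi(p)=\sigma^2,\qquad\text{where } p:=\sqrt{\frac{\sigma-t}{\sigma+t}}.\tag{4}$$
Also $h(0)=0$ and $\varphi(0)=t^2$.

The next lemma shows that the invariant line attracts globally when the remaining eigenvalues are close to $\lambda_1$. For $n=3$ that condition is void.

**Lemma 2.2.** *There is $\delta>0$, uniform for $\kappa$ in compact subsets of $(1,\infty)$, such that the following holds if $\gamma<\theta/2$ and $\lambda_{n-2}<(1+\delta)\lambda_1$.*

*(A) The matrix $\partial_\xi\mathcal T_2(u,0)$ is diagonal. Its entries have modulus at most $1$, and less than $1$ if $u\ne0$. Moreover, $\det D\mathcal T(0,0)\ne0$.*

*(B) If an orbit $(u_k,\xi_k)$ of $\mathcal T$ has $u_k\neq0$ for all $k$, then $\xi_k\to0$ and $(u_k)$ is bounded.*

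*Proof.* Scale $A$ so that $\lambda_1=1$. Every $Q_k$ belongs to the compact family
$$Q(\lambda)=t+\theta(1-\lambda/\rho)(1-\lambda/\rho'),\qquad\rho,\rho'\in[1,\kappa].$$
In this family $Q'(1)\le0$. Equality holds only for $\rho=\rho'=1$, and then $Q(\kappa)>Q(1)$. By compactness there are small $\alpha,\beta>0$ such that, throughout the family,
$$\frac{Q'(1)}{Q(1)}-\alpha\ln\frac{Q(\kappa)}{Q(1)}\le-2\beta .$$
Taylor's formula for $\ln Q$ then gives $\delta\in(0,1/\alpha)$ with
$$0<Q(1+s)\le e^{-\beta s}\,Q(1)^{1-\alpha s}Q(\kappa)^{\alpha s}\qquad(0<s\le\delta).\tag{5}$$
These choices are locally uniform in $\kappa$.

Next, (1) implies $\sum_i(\lambda_{n-1}-\lambda_i)P(\lambda_i)(g^{(i)})^2=0$. Since $\lambda_1\ell_1(\lambda_{n-1}-\lambda_1)=\lambda_n\ell_n(\lambda_n-\lambda_{n-1})$, we get
$$z_1^2P(\lambda_1)-z_n^2P(\lambda_n)=O\bigl(\nu\max(z_1^2,z_n^2)\bigr),\qquad \nu:=\frac{\sum_{i\notin J}(g^{(i)})^2}{\max(z_1^2,z_n^2)}.\tag{6}$$
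Let $a=P(\lambda_n)$ if $w\le0$, and $a=P(\lambda_1)$ otherwise. Then $a\ge0$, and the other of these two values is $ae^{-2|w|}+O(\nu)$. So the next value of $w$ is
$$w^+=w-\operatorname{sgn}(w)L(a,|w|)+O(\nu),\qquad L(a,y):=\ln\frac{t+\theta a}{t+\theta ae^{-2y}}.\tag{7}$$
For $y>0$ we have $0\le L(a,y)<2y$, and $L(a,y)=0$ only if $a=0$.

(A) The polynomial $P$ depends on the coordinates outside $J$ only through their squares, so the matrix is diagonal. By (7), its first entry is $(t-\theta a)/(t+\theta a)$. Here $a>0$ if $u\ne0$, and $a=0$ if $u=0$. The other entries are $Q(\lambda_i)/Q(1)$. They lie in $(0,1)$ by (5), because $Q(1)=Q(\kappa)$ on the line. Finally, $D\mathcal T(0,0)$ is triangular and $h'(0)=1-\theta/(t\gamma)\neq0$.

(B) Multiplying the inequalities (5) along the orbit shows that $\nu_k\to0$ geometrically. By (7), $|w_{k+1}|\le|w_k|+O(\nu_k)$, so $|w_k|$ has a finite limit $y$.

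Suppose $y>0$. Every accumulation point $a$ of the bounded sequence $(a_k)$ satisfies $|y-L(a,y)|=y$, so $a=0$. Thus $P_k(\lambda_1)\to0$ and $P_k(\lambda_n)\to0$. Now (2) gives
$$Q_k(\lambda_{n-1})\to t-\theta/\gamma<-1.$$
The nonzero coordinate $g_k^{(n-1)}$ is then unbounded. This is impossible, since $f(x_k)$ is nonincreasing. Hence $w_k\to0$, and so $\xi_k\to0$.

It follows from (1) that $P_k(\lambda_{n-1})=O(u_k^{-2})$. From (2) and (6),
$$(1+\gamma)P_k(\lambda_1)=1+\gamma P_k(\lambda_{n-1})+o(1).$$
So when $k$ and $|u_k|$ are large, $|u_{k+1}/u_k|$ is close to $t/(t+\theta/(1+\gamma))<1$. This ratio is bounded at all steps, so $(u_k)$ is bounded. ∎

### 2.3 Convergence analysis

The following theorem holds for any spectrum and delimits the possible factors. Its proof combines the optimality conditions with a sum of squares, in the manner of [5].

**Theorem 2.3.** *If $\tau=\tau(\kappa)>t$, then for every $x_0$ RelaxME satisfies*
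$$\Delta_k\le\frac{\tau+t}{\tau-t}\,\tau^{2k}\Delta_0\qquad(k\ge0).$$
*If it does not terminate, then also $\Delta_{k+1}\ge t^2\Delta_k$ for $k\ge1$.*

*Proof.* Let $T$ be the Chebyshev polynomial of degree two for $[\lambda_1,\lambda_n]$, normalized by $T(0)=1$. Then $|T|\le\tau$ on the spectrum, and $\Delta_1\le\tau^2\Delta_0$.

Consider a relaxed step. The vector $e_{k+1}-te_k=\theta P_k(A)e_k$ is $A$-orthogonal to $\operatorname{span}\{g_k,Ag_k\}$, and this span contains $e_{k+1}-T(A)e_k$. Therefore
$$\langle e_{k+1}-te_k,\;e_{k+1}-T(A)e_k\rangle_A=0.\tag{8}$$
For real $X,Y,s$, expanding both sides gives
$$\begin{aligned}&2\tau^2(Y-tX)(Y-sX)-(\tau^2-ts)(Y^2-\tau^2X^2)\\&\qquad=\tfrac12(\tau-t)(\tau-s)(Y+\tau X)^2+\tfrac12(\tau+t)(\tau+s)(Y-\tau X)^2 .\end{aligned}$$
The right side is nonnegative if $|s|\le\tau$. Take $X=e_k^{(i)}$, $Y=e_{k+1}^{(i)}$ and $s=T(\lambda_i)$, multiply by $\lambda_i$, and sum over $i$. By (8),
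$$V_{k+1}\le\tau^2V_k,\qquad\text{where } V_k:=\langle e_k,(\tau^2I-tT(A))e_k\rangle_A .$$
Since $\tau(\tau-t)\Delta_k\le V_k\le\tau(\tau+t)\Delta_k$, the upper bound follows. The same orthogonality gives $\Delta_{k+1}=t^2\Delta_k+(1-t^2)\|P_k(A)e_k\|_A^2$, which proves the lower bound. ∎

## 3 Attracting cycles of the scalar map

We now treat $\gamma$ as a small parameter, and add a subscript $\gamma$ where needed. The map $h$ in (3) is odd, and we write $H=|h|$ on $[0,\infty)$.

As $\gamma\to0$, $h$ converges locally uniformly on $\mathbb C\setminus\{0\}$ to
$$B(u)=tu-\theta/u,$$
a classical map of Boole type. For real $u$,
$$B'(u)\,\frac{1+u^2}{1+B(u)^2}=\frac{tu^2+\theta}{t^2u^2+\theta^2}\ge\frac1{\max(t,\theta)}>1.\tag{9}$$
Thus $B$ is an expanding map of the circle $\mathbb R\cup\{\infty\}$ in the coordinate $\arctan u$.

**Lemma 3.1.** *There is $\gamma_0\in(0,\theta/2)$ such that the following holds for $0<\gamma<\gamma_0$.*

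*(A) The rational map $h$ has two real critical points $\pm c$ and two nonreal ones. Let $v=H(c)$, and let $\zeta$ be the positive zero of $h$. Then $c$ and $v$ are analytic in $\gamma$, $\ 0<c<p<\zeta<v$, and $v\sim\theta/(2\sqrt{t\gamma})$ as $\gamma\to0$.*

*(B) The map $H$ has an increasing inverse branch $\psi_0:[0,v]\to[0,c]$ with $\psi_0(u)\le u/2$, and a decreasing inverse branch $\psi_1:[0,v]\to[c,\zeta]$. On $[0,\zeta]$ the iterates of $\psi_1$ converge to $p$ geometrically, uniformly in $\gamma$.*

*(C) The orbits of the nonreal critical points converge to nonreal attracting fixed points.*

*Proof.* (A) Write $h(u)=u(a_1u^2-a_2)/(a_3u^2+a_4)$, where all $a_i$ are positive. This map has degree three. Its four critical points solve
$$a_1a_3u^4+(3a_1a_4+a_2a_3)u^2-a_2a_4=0 .$$
As an equation in $u^2$, this has one positive root $c^2\sim t\gamma$ and one negative root tending to $-\theta/t$. The claims follow, since $\zeta^2\to\theta/t$ and $p^2\to\theta/(1+t)$.

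(B) The map $H$ increases from $0$ to $v$ on $[0,c]$ and decreases to $0$ on $[c,\zeta]$. The quotient $H(u)/u$ decreases on $(0,c]$, so it is at least $v/c\ge2$ there.

Fix a small $u_0>0$ with $|B(u_0)|>\sqrt{\theta/t}$. For small $\gamma$, $\psi_1$ maps $[0,\zeta]$ into $[u_0,\zeta]$, where $h$ is $C^1$-close to $B$. By (9), $\psi_1$ is then a uniform contraction of $[0,\zeta]$ in the coordinate $\arctan u$. Its fixed point is $p$, by (4).

(C) The map $B$ preserves the upper half-plane, fixes $i$, and has $|B'(i)|=|t-\theta|<1$. By the Schwarz lemma, the orbit of $i\sqrt{\theta/t}$ converges to $i$. It therefore enters a small disc around $i$ that $B$ contracts strictly into itself. This persists for $h$ and its critical point near $i\sqrt{\theta/t}$. The other critical point is the complex conjugate. ∎

Call $\bar\gamma\in(0,\gamma_0)$ a *landing parameter* if it is an isolated zero of
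$$D_N(\gamma):=H_\gamma^N(v_\gamma)-p_\gamma$$
for some $N$. At such a parameter the critical orbit lands on the slow trajectory (4).

**Lemma 3.2.** *For every $\varepsilon\in(0,1)$ and every sufficiently small $\gamma$, the interval $[\gamma,(1+\varepsilon)\gamma]$ contains a landing parameter.*

*Proof.* The function $D_N$ has the same sign as $h_\gamma^N(v_\gamma)^2-p_\gamma^2$, which is analytic on $(0,\gamma_0)$. So it suffices to find $N$ such that $D_N$ takes both signs on the interval. Suppose that this fails on the intervals $I_j=[\gamma_j,(1+\varepsilon)\gamma_j]$, for some sequence $\gamma_j\to0$.

For large $u$ and small $\gamma$, formula (3) gives
$$\ln h_\gamma(u)=\ln(tu)+O(\gamma+u^{-2}).$$
Fix a large $R$, and choose $K_j$ with $t^{K_j}v_{\gamma_j}\in[R,R/t)$. Then $K_j=O(\ln(1/\gamma_j))$. For large $j$ and $\gamma\in I_j$, induction on $k\le K_j$ shows that $h^k_\gamma(v_\gamma)$ stays within a factor two of $t^kv_\gamma$. Indeed, the terms $u^{-2}$ are then dominated by a geometric series with sum $O(R^{-2})$. Summing the errors gives
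$$\ln h_\gamma^{K_j}(v_\gamma)=\ln(t^{K_j}v_\gamma)+O(K_j\gamma_j+R^{-2}).$$

By Lemma 3.1(A), the first term on the right drops by $\frac12\ln(1+\varepsilon)+o(1)$ across $I_j$. Take $R$ large in terms of $\varepsilon$, and pass to a subsequence on which $t^{K_j}v_{\gamma_j}$ converges. Then there is a fixed open interval $U$ covered by the values $h_\gamma^{K_j}(v_\gamma)$, $\gamma\in I_j$, for all large $j$.

Let $p_0=\sqrt{\theta/(1+t)}$. By (9), some iterate $B^m$ maps $U$ onto the whole circle, so $B^m(u)=p_0$ for some $u\in U$. This orbit avoids $0$ and $\infty$, because $B(0)=B(\infty)=\infty$. Also $B^m$ is strictly increasing near $u$. Hence there are $u^\pm\in U$ with
$$0<B^m(u^-)<p_0<B^m(u^+)<\infty.$$
Choose $\gamma_j^\pm\in I_j$ at which $h_\gamma^{K_j}(v_\gamma)=u^\pm$. Then $D_{K_j+m}(\gamma_j^\pm)\to B^m(u^\pm)-p_0$. The two limits have opposite signs, a contradiction. ∎

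**Lemma 3.3.** *Let $\bar\gamma$ be a landing parameter, let $\gamma_1\in(\bar\gamma,\gamma_0)$, and let $I\subset(t^2,\sigma(\bar\gamma)^2)$ be a nonempty open interval. Then there is a nonempty open interval $W\subset(\bar\gamma,\gamma_1)$ such that, for every $\gamma\in W$, the orbit of $c$ converges to an attracting cycle of $h$ on which the geometric mean of $\varphi$ lies in $I$.*

*Proof.* Let $\bar\gamma$ be an isolated zero of $D_N$. Choose $\alpha\in(0,1)$ with $t^{2\alpha}\sigma(\bar\gamma)^{2-2\alpha}\in I$. Decrease $\gamma_1$ so that $D_N(\gamma_1)\ne0$ and $t^{2\alpha}\sigma(\gamma)^{2-2\alpha}\in I$ for all $\gamma\in[\bar\gamma,\gamma_1]$.

For integers $m,M\ge1$, consider the continuous function
$$E_{m,M}(\gamma)=\psi_1^M\bigl(\psi_0^m(c)\bigr)-p .$$
Its sign is $(-1)^{M+1}$, because $\psi_0^m(c)<p$ and $\psi_1$ is strictly decreasing. It tends to zero as $M\to\infty$, uniformly in $m$ and $\gamma$.

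Take $M$ large, with the parity that gives $E_{m,M}$ the sign of $D_N(\gamma_1)$. Then $D_N-E_{m,M}$ has opposite signs at $\bar\gamma$ and $\gamma_1$. At some $\gamma$ in between,
$$H^{N+1}(c)=\psi_1^M\bigl(\psi_0^m(c)\bigr),\qquad\text{and hence}\qquad H^{N+1+M+m}(c)=c .$$
Since $h$ is odd, $c$ is periodic for $h$ as well. Its cycle has multiplier zero.

Along the cycle of $H$, there are $M$ points whose distances to $p$ have bounded sum, and $m$ points whose distances to $0$ have bounded sum. The function $\ln\varphi$ is even, smooth and bounded. So its mean over the cycle is
$$\frac{M\ln\sigma(\gamma)^2+m\ln t^2+O(1)}{N+1+M+m},$$
where the $O(1)$ is uniform in $m$, $M$ and $\gamma\in[\bar\gamma,\gamma_1]$. For $M$ large and $m/(M+m)$ close to $\alpha$, the geometric mean lies in $I$.

For nearby parameters the cycle persists, varies continuously, remains attracting and attracts $c$. This gives $W$. ∎

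## 4 Convergence from almost every starting point

We use the following facts [9, Theorems 8.6 and 19.1] about a rational map of degree at least two:

- Every attracting cycle attracts a critical point.
- If every critical orbit converges to an attracting cycle, then so does every orbit outside the Julia set. In that case the map is uniformly expanding on the Julia set, for some conformal metric defined near that set.

**Lemma 4.1.** *Let $A$ satisfy the assumptions of Lemma 2.2, with $\gamma<\gamma_0$. Suppose that the orbit of $c$ converges to an attracting cycle $O\subset\mathbb R$ of $h$. Then $A$ has an almost sure factor, equal to the geometric mean of $\varphi$ over $O$.*

*Proof.* The fixed point $0$ is repelling, so $0\notin O$. By Lemma 2.2(A), the cycles $O\times\{0\}$ and $(-O)\times\{0\}$ are attracting for $\mathcal T$. Let $\mathcal B$ be the union of their basins, an open set. From a state in $\mathcal B$, the sequence $\Delta_k^{1/k}$ converges to the stated mean. We show that the state of $g_1$ lies in $\mathcal B$ for almost every $x_0$.

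**Step 1: the invariant line.** By Lemma 3.1(C) and the assumption, all four critical orbits converge to attracting cycles, and the only real attracting cycles are $\pm O$. So $(u,0)\in\mathcal B$ for every real $u$ outside the Julia set.

For an integer $R\ge v$, let $K_R$ be the intersection of the Julia set with $[-R,R]$. This interval is forward invariant, since $h(u)<u$ for $u\ge\zeta$. Hence $K_R$ is compact and forward invariant, and $|(h^m)'|\ge5$ on $K_R$ for some $m$. In particular $K_R$ contains no interval, because the images of such an interval would outgrow $[-R,R]$. Therefore $\mathcal B$ contains a dense subset of the line $\xi=0$.

**Step 2: estimates near $K_R$.** Put $G=(G_1,G_2)=\mathcal T^m$. This map extends holomorphically to a complex neighborhood of $K_R\times\{0\}$. There $G_2(u,0)=0$, so $\|\partial_uG_2\|\le C\|\xi\|$ for some $C$. On $K_R\times\{0\}$ we have $\|\partial_\xi G_2\|\le1$. After multiplying the norm of $\xi$ by a constant, we also have $\|\partial_\xi G_1\|\le\frac12$ on that set.

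Choose $d\le1/(4C)$ so small that, for $u^0\in K_R$ and complex $(u,\xi)$ with $|u-u^0|\le2d$ and $\|\xi\|\le2d$,
$$|\partial_uG_1-(h^m)'(u^0)|\le1,\qquad\|\partial_\xi G_1\|\le1,\qquad\|\partial_\xi G_2\|\le2 .\tag{10}$$
Let $Z_R$ be the Borel set of states outside $\mathcal B$ whose $G$-orbit $(u_k,\xi_k)$ satisfies
$$\operatorname{dist}(u_k,K_R)\le d\ \text{ and }\ \|\xi_k\|\le d\ \text{ for all }k\ge0,\qquad\xi_k\to0 .$$

**Step 3: $Z_R$ is null.** Fix $(u_0,\xi_0)\in Z_R$, and let $\mathbb D_k$ be the complex disc of center $u_k$ and radius $d$. We construct holomorphic maps $\chi_k$ on $\mathbb D_k$ with
$$\chi_k(u_k)=\xi_k,\qquad s_k:=\sup\|\chi_k'\|\le1,$$
starting from $\chi_0\equiv\xi_0$.

Given $\chi_k$, put $F_k(u)=G_1(u,\chi_k(u))$. By (10), $F_k'$ stays within distance $2$ of a constant of modulus at least $5$. So $F_k$ multiplies distances by at least $3$. It is therefore univalent, and its image contains $\mathbb D_{k+1}$. Define $\chi_{k+1}$ on $\mathbb D_{k+1}$ by
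$$\chi_{k+1}(F_k(u))=G_2(u,\chi_k(u)).$$
Then
$$s_{k+1}\le\tfrac13\bigl(C(\|\xi_k\|+ds_k)+2s_k\bigr)\le\tfrac34s_k+\tfrac C3\|\xi_k\|\le1 .$$
This closes the induction. It also shows that $s_k\to0$, and hence $\sup\|\chi_k\|\to0$.

The maps $\Psi_k=F_0^{-1}\circ\dots\circ F_{k-1}^{-1}$ are univalent on $\mathbb D_k$ and real on its real diameter. They satisfy $|\Psi_k'|\le3^{-k}$ and
$$G^k(\Psi_k(u),\xi_0)=(u,\chi_k(u)).$$

Pass to a subsequence with $u_k\to u_\infty$. By Step 1, there is a nondegenerate closed interval $U$ within distance $d/4$ of $u_\infty$ such that $U\times\{0\}\subset\mathcal B$. Since $\mathcal B$ is open, the graph of $\chi_k$ over $U$ lies in $\mathcal B$ for large $k$. Thus $\Psi_k(U)\times\{\xi_0\}\subset\mathcal B$.

By Koebe's distortion theorem, $\Psi_k(U)$ occupies a proportion of $\Psi_k([u_k-d/2,u_k+d/2])$ that is bounded below. The latter intervals contain $u_0$ and shrink to it. So $u_0$ is not a density point of the slice $\{u:(u,\xi_0)\in Z_R\}$. This holds at every point of $Z_R$. By the Lebesgue density theorem and Fubini's theorem, $Z_R$ is null.

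**Step 4: almost every state is in $\mathcal B$.** Consider an orbit of $\mathcal T$ that stays outside $\mathcal B$ and never meets $\{u=0\}$. By Lemma 2.2(B) and Step 1, it is bounded and accumulates only on some $K_R\times\{0\}$. It therefore enters $Z_R$.

The complement of $\mathcal B$ is thus covered by countably many iterated preimages of null sets. The map $\mathcal T$ is analytic, and its Jacobian is not identically zero by Lemma 2.2(A). So these preimages are null.

**Step 5: the first iteration.** The unrelaxed step $g_0\mapsto g_1$ is rational, and it remains to check that its Jacobian is not identically zero. Take $g_0$ as in Lemma 2.1. The derivative there is block diagonal.

The block for the coordinates in $J$ is invertible. Indeed, two steps give $g\mapsto r(g)g$ with $r$ homogeneous of degree zero, and this map has Jacobian $r^3$.

The remaining entries are $P_0(\lambda_i)$ for $i\notin J$. By Lemma 2.1(A), $(\ell_jP_0(\lambda_j))_{j\in J}$ can be any positive probability vector. So $P_0$ ranges over an open set of polynomials with $P_0(0)=1$, and these entries can all be made nonzero. ∎

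**Theorem 4.2.** *For every $\theta\in(0,1)$ there is a set $\mathcal K\subset(1,\infty)$ with the following properties.*

*(A) For every $\varepsilon>0$ and every sufficiently large $\kappa$, the set $\mathcal K$ meets $[(1-\varepsilon)\kappa,\kappa]$.*

*(B) Let $n\ge3$, $\bar\kappa\in\mathcal K$ and $\kappa\ge\bar\kappa$. Let $I$ be any nonempty open subinterval of $\bigl((1-\theta)^2,\tau(\bar\kappa)^2\bigr)$. Then there is an open set of symmetric positive definite $n\times n$ matrices, containing one of condition number $\kappa$, each of which has an almost sure factor in $I$.*

*(C) For each $n\ge3$, the supremum of the almost sure factors of $n\times n$ matrices with condition number $\kappa$ is*
$$1-\frac{16+o(1)}{\kappa}\qquad(\kappa\to\infty).$$
*For $\kappa\in\mathcal K$ it equals $\tau(\kappa)^2$.*

*Proof.* Let $\mathcal K$ be the set of $\bar\kappa$ for which $\Gamma(\bar\kappa)$ is a landing parameter. Note that $\tau(\bar\kappa)>t$ on $\mathcal K$. The function $\Gamma$ is decreasing and $\Gamma(\kappa)\sim4/\kappa$, so (A) follows from Lemma 3.2.

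For (B), apply Lemma 3.3 with $\bar\gamma=\Gamma(\bar\kappa)$ to obtain $W$. Take $\delta$ from Lemma 2.2, valid for condition numbers near $\kappa$. Consider the matrices with simple spectrum and condition number near $\kappa$ such that
$$\gamma\in W,\qquad\lambda_{n-2}<(1+\delta)\lambda_1 .$$
They form an open set, and Lemma 4.1 applies to each of them. This set contains a matrix with $\lambda_1=1$ and $\lambda_n=\kappa$, because $W\subset(\Gamma(\kappa),\infty)$.

Part (C) follows from (A), (B) and Theorem 2.3. ∎

By Theorem 2.3, every almost sure factor at a condition number $\kappa\in\mathcal K$ lies in $[(1-\theta)^2,\tau(\kappa)^2]$. Theorem 4.2 shows that these factors are dense in the whole interval.

## 5 Consequences

### 5.1 Random right-hand sides

Theorem 4.2 is asymptotic in $k$. If the dimension may be large, the same constant is attained at every iteration.

**Corollary 5.1.** *Let $\varepsilon\in(0,1)$, and let $\kappa$ be sufficiently large in terms of $\theta$ and $\varepsilon$. There is a matrix of condition number $\kappa$, with dimension depending on $\theta,\varepsilon,\kappa$, such that the following holds. If $x_0=0$ and $b$ is a standard Gaussian vector, then with probability at least $1-\varepsilon$ RelaxME satisfies*
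$$\Delta_k\ge(1-\varepsilon)\Bigl(1-\frac{16+\varepsilon}\kappa\Bigr)^k\Delta_0\qquad\text{for all }k\ge0 .$$

*Proof.* Put $\eta=1-(16+\varepsilon)/\kappa$. Take a $3\times3$ matrix of condition number $\kappa$ from the proof of Theorem 4.2, with almost sure factor $\eta'>\eta$.

Start its cycle at the point $u^0$ where the partial sums of $\ln(\varphi/\eta')$ are smallest. From there, the product of the first $k$ values of $\varphi$ is at least $(\eta')^k$ for every $k$. Orbits starting near $(u^0,0)$ stay uniformly close to this periodic orbit. Hence $\Delta_{k+1}\ge\eta^k\Delta_1$ for all $k$, whenever the state of $g_1$ is close enough to $(u^0,0)$.

By Lemma 2.1, an ME step from $z=(1,-1/u^0,1)$ leads to the state $(u^0,0)$, with
$$\frac{\Delta_1}{\Delta_0}=\frac{\varphi(u^0)-t^2}{1-t^2}>\frac{\eta-t^2}{1-t^2}\ge1-\varepsilon$$
for large $\kappa$. So the claimed inequality holds for all $g_0$ in an open cone. The signs of the coordinates play no role, so we may assume that the cone contains $(\sqrt{n_1},\sqrt{n_2},\sqrt{n_3})$ for some positive integers $n_j$.

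Now give $\lambda_j$ multiplicity $Nn_j$. The sequence $(\Delta_k)$ depends only on the norms of the three spectral projections of $g_0=-b$. By the law of large numbers, this vector of norms lies in the cone with probability tending to one as $N\to\infty$. ∎

### 5.2 Comparison with ME and MomME

On these matrices relaxation can do great harm.

**Corollary 5.2.** *For every fixed $\theta$ and every sufficiently large $\kappa$, there is a $3\times3$ matrix of condition number $\kappa$ such that, when $x_0-x_*$ is standard Gaussian:*

*(A) RelaxME almost surely has asymptotic factor at least $1-17/\kappa$;*

*(B) with probability at least $1-\kappa^{-1/4}$, ME multiplies the gap by at most $\kappa^{-1/2}$ at every iteration;*

*(C) MomME almost surely reaches $x_*$ in two iterations.*

*Proof.* Part (A) follows from Theorem 4.2.

In Lemma 2.1 we have $S\ge\ell_1/z_1^2$, $\ \ell_1>1$ and $\Delta_0\ge\lambda_3(e_0^{(3)})^2$. Hence
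$$r\le\kappa^{-1}\bigl(e_0^{(1)}/e_0^{(3)}\bigr)^2 .$$
The quotient has a standard Cauchy law, so its modulus exceeds $\kappa^{1/4}$ with probability at most $\kappa^{-1/4}$. This proves (B).

By Lemma 2.1(B), $\tilde x_2-x_*=r(x_0-x_*)$ with $r<1$. The line searched by MomME at its second iteration therefore contains $x_*$. ∎

### 5.3 Relaxed steepest descent

The method of Raydan and Svaiter [11] with a constant parameter is
$$x_{k+1}=x_k-\frac{\theta}{\rho_k}\,g_k,\qquad\rho_k=\frac{g_k^TAg_k}{g_k^Tg_k}.$$
Without relaxation, its worst-case factor is $\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^2=1-4/\kappa+O(\kappa^{-2})$.

**Theorem 5.3.** *Let $\theta\in(0,1)$, $n\ge2$ and $\varepsilon>0$. There are nonempty open sets of symmetric positive definite $n\times n$ matrices, with arbitrarily large condition numbers $\kappa$, on which relaxed steepest descent satisfies*
$$\lim_{k\to\infty}\Delta_k^{1/k}\ge1-\frac{4+\varepsilon}{\kappa}$$
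*for almost every $x_0$.*

*Proof.* Take simple eigenvalues with $\lambda_{n-1}<\lambda_1/\theta$, and use the state
$$u=g^{(n)}/g^{(1)},\qquad\xi=\bigl(g^{(i)}/g^{(1)}\bigr)_{1<i<n}.$$
Now $Q_k(\lambda)=1-\theta\lambda/\rho_k$. Substitution shows that on $\xi=0$ the map and the ratio of gaps are again given by (3), with $\gamma=1/(\kappa-1)$. Thus $\sigma=(\kappa-1)/(\kappa+1)$.

For $1<i<n$,
$$0<\frac{Q_k(\lambda_i)}{Q_k(\lambda_1)}\le1-\frac{\theta(\lambda_i-\lambda_1)}{\lambda_n},$$
so $\xi_k\to0$. For large $|u_k|$, the ratio $|u_{k+1}/u_k|$ is close to $t/(1-\theta/\kappa)<1$, so $(u_k)$ is bounded.

Both conclusions of Lemma 2.2 therefore hold for large $\kappa$, and Steps 1–4 of Lemma 4.1 apply unchanged. Lemmas 3.2 and 3.3 give open intervals of arbitrarily small $\gamma$ on which the geometric mean of $\varphi$ is arbitrarily close to $\sigma^2$. ∎
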